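# Small Separators Do Not Guarantee a Narrow Qualitative Markov Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Shafer, Shenoy, and Mellouli showed that Dempster's rule can be carried out in a qualitative Markov tree at a cost governed by the tree's width, the number of cells in its largest partition. Each partition in such a tree makes the questions on one side of it qualitatively independent of those on the other. This article asks how wide the tree must be when each of these separations, taken by itself, can be achieved with $k$ cells.*

*For yes-or-no questions arranged in a row, width $2^{k+1}$ always suffices. We construct frames in which every cut of the row has a separating partition with at most $k$ cells, and yet every qualitative Markov tree has width at least $2^{k/16-O(\sqrt k)}$. This holds for trees of every shape, even if the frame may be refined. These frames have $2^{O(\sqrt k)}$ questions. For each fixed $\varepsilon>0$ and infinitely many $k$, polynomially many questions force width $2^{k^{1-\varepsilon}}$.*

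*The separators alone are nevertheless enough for propagation. Given tables that depend only on the frame, the combined beliefs about all $n$ questions can be computed from independent evidence on the individual questions in $O(n4^k)$ arithmetic operations.*

KEYWORDS: ***belief functions, Dempster's rule, qualitative independence, partitions, qualitative Markov trees, lower bounds, communication complexity***

## INTRODUCTION

Suppose we have evidence on a row of logically related questions. Suppose also that wherever we cut the row, some auxiliary question with at most $k$ answers screens the left part off from the right part. We would like to link such auxiliary questions into a tree and pass the evidence along it.

Shafer, Shenoy, and Mellouli [1] showed how to do this when the auxiliary questions, regarded as partitions of a frame, form a qualitative Markov tree. Their scheme is exponential in the width of the tree. They therefore raised the problem of finding trees with small partitions, and they suggested that efficient combination may be impossible without one. Their partitions need not come from subsets of the given variables, so there are many ways to separate each cut. But the choices made at different cuts must fit together.

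We show that making them fit can cost an exponential in $k$. For yes-or-no questions, the least width that suffices in the worst case lies between
$$2^{k/16-O(\sqrt k)}\quad\text{and}\quad 2^{k+1}.$$
The lower bound is the main result. It allows the tree to have any shape, to place the questions anywhere, and to use hidden distinctions not present in the frame. The obstruction involves many cuts at once: in our frames, any $s$ cuts can be separated simultaneously with $(8k)^{s^2}$ cells. Yet propagation on these frames needs only messages of $2^k$ numbers, just as if a tree of width $k$ existed.

Similar questions have been studied in other fields. Linear codes have a trellis that is smallest at all cuts simultaneously (Muder [2]), and the same is true of branching programs with signed weights (Nisan [3]). Nonlinear codes need not have such a trellis (Kschischang and Sorokine [4]). If the cells of a separator may overlap, the problem becomes one of nondeterministic communication. There the individual cuts are known to be a very poor guide to the whole (Hromkovič et al. [5]; Draisma, Kushilevitz, and Weinreb [6]).

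Disjoint cells are a much stronger hypothesis, because they bound the rank of the matrix at the cut. For deterministic communication among a fixed number of parties, Draisma et al. [6] showed that a large gap would bear on a generalization of the log-rank conjecture. The superpolynomial bounds of Göös, Kiefer, and Yuan [7] for unambiguous automata come from a single expensive cut. Kiefer and Widdershoven [8] compare automata with rank, but small rank does not supply equally small separators. We know of no earlier superpolynomial gap under the hypothesis of disjoint cells.

Our construction iterates a function of four bits that Ambainis [9] used in quantum query complexity and that O'Donnell et al. [10] used to bound parity certificates. The function has two pairs of arguments, and fixing either pair leaves only one member of the other pair relevant. We arrange the iteration so that this property makes every cut cheap, and we unbalance it to obtain an exponent linear in $k$.

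The next section defines separators and proves the upper bound. The third section constructs the frames, and the fourth proves the lower bound. The final section treats propagation and the scope of the results.

## SEPARATORS AND TREES

We use the partitive formalism of [1], and we call the elements of a partition *cells*. Partitions $\mathfrak P_1,\dots,\mathfrak P_s$ are *qualitatively independent given* $\mathfrak P$ if $P\cap P_1\cap\dots\cap P_s\ne\varnothing$ whenever $P\in\mathfrak P$ and each $P_i\in\mathfrak P_i$ meets $P$. This is written $[\mathfrak P_1,\dots,\mathfrak P_s]\dashv\mathfrak P$. The coarsest common refinement of partitions is denoted by $\wedge$.

### Separators

We consider $n\ge2$ yes-or-no questions, indexed by $R=\{1,\dots,n\}$. The *frame* is the nonempty set $\Theta\subseteq\{0,1\}^R$ of joint answers that are possible. For $J\subseteq R$, let $\mathfrak P_J$ be the partition of $\Theta$ according to the answers in $J$.

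A *separator* for $J$ is a partition $\mathfrak P$ of $\Theta$ such that $[\mathfrak P_J,\mathfrak P_{R-J}]\dashv\mathfrak P$. More generally, suppose $R$ is divided into groups $J_0,\dots,J_s$. A *box* is a set $B_0\times\dots\times B_s$ with $B_i\subseteq\{0,1\}^{J_i}$. The relation $[\mathfrak P_{J_0},\dots,\mathfrak P_{J_s}]\dashv\mathfrak P$ says exactly that every cell of $\mathfrak P$ is a box.

A *cut* of the row is an initial segment $\{1,\dots,j\}$ with $1\le j<n$.

**EXAMPLE 1** *Let $\Theta=\{0,1\}^3$. The partition that records whether $\theta_2=\theta_3$ separates the first cut. The partition that records whether $\theta_1=\theta_2$ separates the second. Their common refinement has the cell $\{000,111\}$, so it separates neither.*

Lemma 8 of [1] does allow separators to be merged, but only when each is among the partitions that the other separates. In Example 1 we could have chosen better separators. The question is whether this is always possible.

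### Qualitative Markov Trees

A tree with a partition $\mathfrak Q_\nu$ at each node $\nu$ is *qualitative Markov* if, for every $\nu$, the common refinements of the partitions in the several branches at $\nu$ are qualitatively independent given $\mathfrak Q_\nu$. Theorem 1 of [1] extends this to sets of nodes. If $N_1,\dots,N_p$ are the components that remain when a set $N_0$ of nodes is deleted, then
$$\Big[\bigwedge_{\nu\in N_1}\mathfrak Q_\nu,\ \dots,\ \bigwedge_{\nu\in N_p}\mathfrak Q_\nu\Big]\dashv\bigwedge_{\nu\in N_0}\mathfrak Q_\nu .\tag{1}$$

A *qualitative Markov tree for* $\Theta$ consists of

- a finite set $\Omega$ and a map $\pi$ from $\Omega$ onto $\Theta$;
- a qualitative Markov tree of partitions of $\Omega$; and
- for each question $j$, a node whose partition determines $\pi(\omega)_j$, called the *home* of $j$.

Its *width* is the largest number of cells in any of its partitions. Taking $\Omega=\Theta$ gives a tree on the frame itself. Allowing other choices of $\Omega$ makes a lower bound stronger.

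Given $N_0$, call two questions *linked* if their homes lie in the same component $N_i$, $i\ge1$. Call a set of questions *closed* if it contains every question linked to one of its members. Unions and differences of closed sets are closed.

**LEMMA 1** *Let $G_1,\dots,G_g$ be disjoint closed sets. Suppose $\omega_0,\dots,\omega_g$ lie in the same cell of $\mathfrak Q_\nu$ for every $\nu\in N_0$. Then $\Theta$ contains the point that agrees with $\pi(\omega_i)$ on $G_i$ for $i\ge1$ and with $\pi(\omega_0)$ elsewhere.*

**Proof** Assign a component to $\omega_i$ if it is home to a question of $G_i$, and to $\omega_0$ if there is no such $i$. This is unambiguous because the $G_i$ are closed and disjoint. By (1), some $\omega$ lies in the common cells at $N_0$ and, throughout each component, in the cells of the point assigned to that component. A question with its home in $N_0$ has the same answer at $\omega$ and at all the $\omega_i$. Hence $\pi(\omega)$ is the required point. ■

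### Building a Tree from Separators

For $B\subseteq\{0,1\}^J$, define the *shadow* of $B$ by
$$B^\sharp=\{y\in\{0,1\}^{R-J}\mid (x,y)\in\Theta\text{ for some }x\in B\}.$$

**LEMMA 2**

1. *If $J$ has a separator with at most $k$ cells, then the subsets of $\{0,1\}^J$ have at most $2^k$ different shadows.*
2. *If $J_1$ and $J_2$ are disjoint and $B_i\subseteq\{0,1\}^{J_i}$, then $(B_1\times B_2)^\sharp$ is determined by $B_1^\sharp$ and $B_2^\sharp$.*

**Proof** Write the cells as $A_i\times C_i$. Then $B^\sharp$ is the union of those $C_i$ for which $A_i$ meets $B$. This proves statement 1.

Next, $y\in(B_1\times B_2)^\sharp$ if and only if $(x_2,y)\in B_1^\sharp$ for some $x_2\in B_2$. So we may replace $B_1$ by any set with the same shadow, and then do the same for $B_2$. ■

A *layout* is a rooted tree whose leaves are the questions and whose other nodes each have two daughters. Let $J_\nu$ be the set of leaves at or below $\nu$. The layout is *$k$-separated* if every $J_\nu$ other than $R$ has a separator with at most $k$ cells.

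A row corresponds to the layout that adds one question at a time. A single question is its own separator. So for $k\ge2$, this layout is $k$-separated exactly when every cut has a separator with at most $k$ cells.

The following upper bound is a form of the subset construction of automata theory.

**THEOREM 1** *If $\Theta$ has a $k$-separated layout, then it has a qualitative Markov tree with $\Omega=\Theta$ and width at most $4^k$. In the case of a row, width $2^{k+1}$ suffices.*

**Proof** For each node $\nu$ other than the root, let $\sigma_\nu(\theta)$ be the shadow of $\{\theta_{J_\nu}\}$. Give each leaf the partition defined by its question. Give a node with daughters $\lambda$ and $\mu$ the partition defined by $(\sigma_\lambda,\sigma_\mu)$. The bounds on the width follow from Lemma 2 and the fact that $\sigma$ takes at most two values at a leaf.

The Markov condition is trivial at a leaf. Let $\nu$ have daughters $\lambda$ and $\mu$, and let $\theta^0,\theta^1,\theta^2$ lie in one cell at $\nu$. Form $\theta$ from $\theta^0$ by substituting the answers of $\theta^1$ on $J_\lambda$ and then those of $\theta^2$ on $J_\mu$. Each substitution preserves the shadow of the part replaced, so $\theta$ lies in $\Theta$ and in the same cell at $\nu$.

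The point $\theta$ shares its cells with $\theta^1$ on the branch through $\lambda$ and with $\theta^2$ on the branch through $\mu$. Now let $\kappa$ be a nonroot node not strictly below $\nu$. Either $J_\kappa$ is disjoint from $J_\nu$, or it contains $J_\nu$ and Lemma 2 applies. In both cases $\sigma_\kappa(\theta)=\sigma_\kappa(\theta^0)$. So $\theta$ shares its cells with $\theta^0$ on the remaining branch. ■

## A FAMILY OF FRAMES

Our frames are defined by one equation over the field $F=\{0,1\}$. Arithmetic on bits and on vectors of bits is modulo 2. We first study the equation and then express its variables in terms of questions.

### The Recursion

For integers $h,d\ge0$, set
$$b(h,d)=\sum_{j=0}^d\binom hj,\qquad r(h,d)=\sum_{j=0}^d\binom hj2^{-j}.$$
Both numbers equal 1 if $h=0$ or $d=0$. Otherwise
$$b(h,d)=b(h-1,d)+b(h-1,d-1),\qquad r(h,d)=r(h-1,d)+\tfrac12r(h-1,d-1).\tag{2}$$

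We define a function $f_{h,d}$ with values in $F$. Its argument is a sequence of $2^h$ *blocks* $z_t\in F^{b(h,d)}$. If $h=0$ or $d=0$, each block is a single bit, and $f_{h,d}$ is the sum of these bits.

Otherwise, split every block into a *first part* of length $b(h-1,d)$ and a *second part* of length $b(h-1,d-1)$. Split the sequence of blocks into a left half and a right half. Compute four bits as follows.

| | left half | right half |
|---|---|---|
| $f_{h-1,d}$ of the first parts | $x$ | $y$ |
| $f_{h-1,d-1}$ of the second parts | $u$ | $v$ |

Then set
$$f_{h,d}=x+y+(x+u)(y+v).\tag{3}$$
By induction, $f_{h,d}(0)=0$. The right side of (3) is a form of the four-bit function of [9, 10], and the case $d=h$ is its usual iteration.

A *run* is a set of consecutive blocks obtained from the whole sequence by halving zero or more times. A *subfunction* on a run of $2^g$ blocks is a function $f_{g,d'}$, with $d'\le d$, applied to a fixed selection of coordinates from those blocks. In particular, a subfunction on a single block is one coordinate of that block.

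The next lemma says that the blocks outside a run select one subfunction, and that nothing else in the run matters.

**LEMMA 3** *For each run $H$ there are subfunctions $\varphi_1,\dots,\varphi_p$ on $H$, with $p\le b(h,d)$, having the following property. The blocks before $H$ determine a set $K\subseteq\{1,\dots,p\}$ and bits $\alpha_1,\dots,\alpha_p$. The blocks after $H$ determine a set $L\subseteq\{1,\dots,p\}$ and bits $\beta_1,\dots,\beta_p$. The sets $K$ and $L$ always have exactly one common element $i$, and*
$$f_{h,d}=\alpha_i+\varphi_i+\beta_i.\tag{4}$$

**Proof** We use induction on $h$. If $H$ is the whole sequence, take $p=1$ and $\varphi_1=f_{h,d}$. If $d=0$, take $p=1$, and let $\alpha_1$, $\varphi_1$, and $\beta_1$ be the sums before, within, and after $H$.

Otherwise, by the symmetry of (3), we may suppose that $H$ lies in the left half. Then $y$ and $v$ are determined by the blocks after $H$, and
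$$f_{h,d}=\begin{cases}x+y&\text{if }y=v,\\ u+y&\text{if }y\ne v.\end{cases}\tag{5}$$
Apply the induction hypothesis to $x$ and to $u$, using disjoint sets of indices. This gives sets $K',L'$ for $x$ and $K'',L''$ for $u$. By (2), there are at most $b(h,d)$ indices in all.

Set $K=K'\cup K''$. Set $L=L'$ if $y=v$ and $L=L''$ otherwise. Keep the bits $\alpha_i$, and add $y$ to each $\beta_i$. Then $K\cap L$ has one element, and (4) follows from (5). ■

Thus only one coordinate of a block matters when the other blocks are fixed. If all the blocks may vary together, many coordinates matter. The next lemma makes this precise. For subspaces and $d=h$, it is closely related to the parity bound of [10].

**LEMMA 4** *Set $T=2^h$, $b=b(h,d)$, and $r=r(h,d)$. Suppose $D_1,\dots,D_T$ are nonempty subsets of $F^b$ such that*
$$f_{h,d}(a_1+a_1',\dots,a_T+a_T')=0\quad\text{whenever }a_t,a_t'\in D_t\text{ for all }t.$$
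*Then $\prod_t|D_t|\le2^{T(b-r)}$.*

**Proof** The hypothesis says that $f_{h,d}$ vanishes on the product of the sets $D_t+D_t$. Each of these sets contains $0$.

If $h=0$ or $d=0$, then $b=r=1$. A set $D_t$ with two elements would allow an argument with exactly one nonzero bit, where $f_{h,d}=1$. So every $D_t$ is a singleton, as required.

Otherwise we use induction on $h$. Write $b',r'$ for the parameters at $(h-1,d)$ and $b'',r''$ for those at $(h-1,d-1)$. Let $D_t'$ be the set of first parts of members of $D_t$. Choose a first part that occurs most often, and let $D_t''$ be the set of second parts that occur with it. Then
$$|D_t|\le|D_t'|\,|D_t''|.$$
The set of first parts of $D_t+D_t$ is $D_t'+D_t'$, and $D_t+D_t$ contains $\{0\}\times(D_t''+D_t'')$.

First set all the blocks in the right half to zero. Then $y=v=0$, and (3) reduces to $x$. So the sets $D_t'$ in the left half satisfy the hypothesis for $f_{h-1,d}$. The same argument applies to the right half. Hence
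$$\prod_t|D_t'|\le2^{T(b'-r')}.\tag{6}$$

Next set all the first parts to zero, and let the second parts range over the sets $D_t''+D_t''$. Then $x=y=0$, and (3) reduces to $uv$. Since $u$ and $v$ depend on different halves, one of them must vanish identically. We use the induction hypothesis on that half and the bound $|D_t''|\le2^{b''}$ on the other. This gives
$$\prod_t|D_t''|\le2^{T(b''-r''/2)}.\tag{7}$$
Multiplying (6) by (7) and using (2) completes the proof. ■

### The Questions

If each coordinate of each block were a question, a tree could regroup the coordinates and evaluate (3) directly. We prevent this by spreading each block over many questions.

Fix $h$ and $d$, keep the notation $T,b,r$, and set
$$m=(h+5)b,\qquad M=4Tm.$$

**LEMMA 5** *There is a list of vectors $c_1,\dots,c_M$ in $F^b$ such that any $m$ entries of the list span a subspace of codimension at most $h+4$.*

**Proof** We may assume $b\ge h+5$. Choose the vectors independently and uniformly. There are at most $2^{(h+5)b}=2^m$ subspaces of codimension $h+5$. The probability that a given one contains at least $m$ entries is at most
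$$\binom Mm2^{-(h+5)m}\le\Big(\frac{4eT}{2^{h+5}}\Big)^m=\Big(\frac e8\Big)^m<2^{-m}.$$
So with positive probability none of them does. ■

Fix such a list. We take $n=TM$ questions, with answers $\theta_{t,j}$ for $1\le t\le T$ and $1\le j\le M$. They stand in a row in lexicographic order, and question $(t,j)$ *belongs* to block $t$. Set
$$z_t(\theta)=\sum_{j=1}^M\theta_{t,j}c_j,\qquad
\Theta_{h,d}=\{\theta\in\{0,1\}^n\mid f_{h,d}(z_1(\theta),\dots,z_T(\theta))=0\}.$$

**THEOREM 2** *Set $k=2b(h,d)$.*

1. *Every cut of the row has a separator in $\Theta_{h,d}$ with at most $k$ cells.*
2. *For any $s\ge1$ cuts, the resulting $s+1$ segments of the row are qualitatively independent given some partition of $\Theta_{h,d}$ with at most $(8k)^{s^2}$ cells.*

**Proof** Attach each cut to the block of the last question before it.

Consider a cut attached to block $t$. We have $z_t=a+a'$, where $a$ comes from the questions before the cut and $a'$ from those after it. Apply Lemma 3 to the run consisting of block $t$. Each $\varphi_i$ is then a coordinate, so $\varphi_i(z_t)=\varphi_i(a)+\varphi_i(a')$. For each index $i$ and bit $\gamma$, impose the conditions
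$$\begin{aligned}
&i\in K\quad\text{and}\quad\alpha_i+\varphi_i(a)=\gamma,\\
&i\in L\quad\text{and}\quad\beta_i+\varphi_i(a')=\gamma.
\end{aligned}$$
The first line involves only answers before the cut, and the second only answers after it. So the conditions define a box. By Lemma 3, these boxes are disjoint and their union is $\Theta_{h,d}$. There are at most $2b$ of them. This proves statement 1.

For statement 2 we prove a more general claim, by induction on the length of a run. *If $s\ge1$ cuts are attached to blocks of a run and $\varphi$ is a subfunction on it, then the joint answers to the run's questions can be partitioned into at most $(16b)^{s^2}$ boxes, with $\varphi$ constant on each.* Here boxes are taken with respect to the segments formed by the cuts.

Let $H$ be the smallest run containing the blocks to which the cuts are attached. Apply Lemma 3 to $\varphi$ and $H$. The blocks before $H$ lie in the first segment, and those after it lie in the last. Fixing $(i,\alpha_i,\beta_i)$ therefore gives a partition into at most $4b$ boxes. Since intersections of boxes are boxes, it remains to subdivide each of these so that its $\varphi_i$ is constant.

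If $\varphi_i$ is one of the initial cases of the recursion, it is linear in the answers, and we fix the contribution of each segment. The total number of boxes is then at most $4b\cdot2^{s+1}\le(16b)^{s^2}$.

Otherwise $\varphi_i$ has the form (3), and both halves of $H$ have cuts attached to them. Let their numbers be $s_1\le s_2$, and suppose by symmetry that the right half has $s_1$. Use the induction hypothesis to make $y$ and $v$ constant. By (5), in each resulting box we need to make only one of $x$ and $u$ constant. The total number of boxes is at most
$$4b\,(16b)^{2s_1^2+s_2^2}\le(16b)^{(s_1+s_2)^2},$$
because $1+s_1^2\le2s_1s_2$. If both cases occur for different $i$, the larger of the two bounds applies. This proves the claim.

Apply the claim to $f_{h,d}$, and keep the boxes on which it is zero. ■

## THE WIDTH OF THE TREES

We now show that these separators cannot be assembled into a narrow tree, and that no others can.

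**THEOREM 3** *Every qualitative Markov tree for $\Theta_{h,d}$ has width at least $2^{\,r(h,d)/2-h-4}$.*

The proof fixes the cells at $2T$ nodes and then mixes answers between the parts of the tree that remain. This follows the crossing-sequence method for branching programs; see Alon and Maass [11]. We first need a lemma that chooses the nodes.

**LEMMA 6** *However the questions are given homes in a tree, there is a set $N_0$ of at most $2T$ nodes, and there are pairwise disjoint closed sets $G_1,G_1',\dots,G_T,G_T'$, such that $G_t$ and $G_t'$ each contain at least $m$ questions of block $t$.*

**Proof** Root the tree anywhere. We choose the sets in $2T$ steps. Call a block *open* until it has received two sets, and call a question *free* until it has been put in a set. Each step will use fewer than $2m$ questions from each open block. Since $M=4Tm$, every open block will have at least $m$ free questions at the start of every step.

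At each step, choose a lowest node $\nu$ whose subtree is home to at least $m$ free questions of some open block. Divide the free questions in this subtree into pieces: one for the subtree of each daughter, and one for each single question whose home is $\nu$. Every piece has fewer than $m$ questions of each open block.

Collect pieces one at a time, stopping as soon as their union has at least $m$ questions of some open block. Give the union to that block, and put $\nu$ in $N_0$. The union has fewer than $2m$ questions of each block that was open, as promised.

Consider the final set $N_0$. For $\nu\in N_0$, the questions in the subtree of a daughter of $\nu$ form a closed set. So does a single question whose home is $\nu$. Each chosen set is a union of such sets with the earlier chosen sets removed. By induction, all the chosen sets are closed. ■

**Proof of Theorem 3** Let the tree have width $w$, and apply Lemma 6. Consider the span of the vectors $c_j$ with $(t,j)\in G_t$ and the span of those with $(t,j)\in G_t'$. Let $U_t$ be the intersection of the two spans. By Lemma 5,
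$$|U_t|\ge2^{b-2h-8}.$$

For each $a=(a_1,\dots,a_T)$ in $U_1\times\dots\times U_T$, choose answers $\theta(a)$ so that, for every $t$,

- the questions of block $t$ in $G_t$ contribute $a_t$ to $z_t$;
- the questions of block $t$ in $G_t'$ also contribute $a_t$; and
- all other questions of block $t$ have the answer $0$.

Every block of $\theta(a)$ equals $a_t+a_t=0$, so $\theta(a)\in\Theta_{h,d}$. Choose $\omega(a)\in\Omega$ with $\pi(\omega(a))=\theta(a)$.

There are at most $w^{2T}$ ways to choose a cell at each node of $N_0$. Hence there is a set $A$ of values of $a$ whose points $\omega(a)$ share all these cells, with
$$|A|\ge2^{T(b-2h-8)}\,w^{-2T}.\tag{8}$$
Set $D_t=\{a_t\mid a\in A\}$.

Choose any $a_t,a_t'\in D_t$ for each $t$. On $G_t$, use the answers from a member of $A$ whose $t$th entry is $a_t$. On $G_t'$, use those from a member whose $t$th entry is $a_t'$. Elsewhere use those from any member of $A$. By Lemma 1, the resulting point lies in $\Theta_{h,d}$.

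The questions of block $t$ outside $G_t\cup G_t'$ have the answer $0$ in every $\theta(a)$. So block $t$ of the resulting point is $a_t+a_t'$. The sets $D_t$ therefore satisfy the hypothesis of Lemma 4, and
$$|A|\le\prod_t|D_t|\le2^{T(b-r)}.\tag{9}$$
Comparing (8) with (9) gives $w^2\ge2^{r-2h-8}$. ■

Different choices of $d$ trade the strength of this bound against the number of questions, which is $n=4^{h+1}(h+5)b$. We use the estimate $r\ge2^{-d}b$.

**COROLLARY 1** *For every sufficiently large $k$ there is a frame on a row of $2^{O(\sqrt k)}$ yes-or-no questions such that every cut has a separator with at most $k$ cells, while every qualitative Markov tree has width at least $2^{k/16-O(\sqrt k)}$.*

**Proof** Take $d=2$, so that $2b=h^2+h+2$. Choose the largest $h$ with $2b\le k$. Then $h\le\sqrt k$, $2b=k-O(\sqrt k)$, and $r/2\ge b/8$. Apply Theorems 2 and 3. ■

**COROLLARY 2** *For every $\varepsilon$ with $0<\varepsilon<1$ there is a constant $C$ for which the following holds for infinitely many $k$. There is a frame on a row of at most $k^C$ yes-or-no questions such that every cut has a separator with at most $k$ cells, while every qualitative Markov tree has width at least $2^{k^{1-\varepsilon}}$.*

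**Proof** Set $p=2^{\lceil2/\varepsilon\rceil}$, $h=pd$, and $k=2b$, and let $d$ grow. Since $b\ge\binom hd\ge p^d$, we have $2^d\le b^{\varepsilon/2}$ and $2^h\le b^p$. So $n$ is polynomial in $k$. For large $d$,
$$r/2-h-4\ge\tfrac12b^{1-\varepsilon/2}-p\log_2b-4\ge k^{1-\varepsilon}.$$
Apply Theorems 2 and 3. ■

## PROPAGATION WITHOUT A NARROW TREE

We return to belief functions. The separators cannot always be assembled into a narrow tree, but propagation does not require that they be assembled.

### The Scheme

A belief function for question $j$ is given by a random nonempty set $S_j$ of its answers. For independent items of evidence, the orthogonal sum is given by the random set $\Theta\cap(S_1\times\dots\times S_n)$, conditioned on being nonempty [1]. We assume that this condition has positive probability.

We pass probability distributions on shadows. Grouping sets by their shadows is the device that Bui-Xuan, Telle, and Vatshelle [12] use for dynamic programming on graphs.

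**THEOREM 4** *Suppose $\Theta$ has a $k$-separated layout. There are tables with $O(n4^k)$ entries, depending only on $\Theta$ and the layout, with the following property. Given independent belief functions on the individual questions, the coarsenings of their orthogonal sum to all $n$ questions can be computed with $O(n4^k)$ arithmetic operations and table lookups. Each message consists of at most $2^k$ numbers.*

**Proof** Consider the sets $J_\nu$ and $R-J_\nu$ for all nonroot nodes $\nu$. There are fewer than $4n$ of them. For each such set $J$, let its message be the distribution of
$$\Big(\prod_{j\in J}S_j\Big)^\sharp .$$
A separator for a set is also a separator for its complement. So by Lemma 2 this shadow has at most $2^k$ possible values.

Each $J$ that is not a singleton is a disjoint union of two smaller sets from the same collection. For $J_\nu$, these are the sets of the two daughters. For $R-J_\nu$, they are the set of the sister and the complement of the set of the mother. (If the mother is the root, $R-J_\nu$ is just the set of the sister.)

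By Lemma 2, the shadow for the union is a function of the shadows for the two parts. We tabulate this function, which takes at most $4^k$ entries. The two shadows are independent, so their messages give the message for the union in $O(4^k)$ operations. The message for a singleton is obtained directly from its belief function.

Finally, the projection of $\Theta\cap(S_1\times\dots\times S_n)$ on question $j$ is
$$S_j\cap\Big(\prod_{i\ne j}S_i\Big)^\sharp .$$
This is the intersection of two independent random subsets of $\{0,1\}$ whose distributions we know. We compute its distribution and condition on its being nonempty. ■

On the frames of Corollary 1, this scheme uses $2^{O(k)}$ operations in all. The cost estimate in [1] comes from formula (15) of that article, which has a term for each nonempty set of cells at a node. In every qualitative Markov tree for these frames, that formula has $2^{2^{\Omega(k)}}$ terms at some node. This comparison concerns that estimate. We do not claim a lower bound on the running time of implementations that store only the focal elements that arise.

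### The Scope of the Results

**PROBABILISTIC MARKOV TREES** At every cut, the uniform distribution on $\Theta_{h,d}$ is a mixture of at most $k$ distributions under which the two sides are independent, one for each cell of the separator. Now take any probabilistic Markov tree, with hidden variables allowed, in which the joint distribution of the questions has support $\Theta_{h,d}$. Its configurations of positive probability form a set $\Omega$ on which the tree is qualitative Markov. So Theorem 3 bounds the number of states of its largest variable, whatever the positive probabilities may be.

**AUTOMATA AND TRELLISES** Suppose a layered nondeterministic automaton reads the questions in some fixed order, has at most $w$ states in each layer, and accepts exactly $\Theta_{h,d}$. Let $\Omega$ be its set of accepting paths, and partition $\Omega$ at each step by the transition taken. This gives a qualitative Markov chain of width at most $2w^2$. On the frames of Corollary 1 we therefore have $w\ge2^{\Omega(k)}$, although at every cut of the original row the accepted words split into at most $k$ disjoint boxes.

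**REMAINING QUESTIONS** For a row, we have located the constant in the exponent only between $1/16$ and $1$. We also do not know whether polynomially many questions can force width $2^{\Omega(k)}$, rather than the $2^{k^{1-\varepsilon}}$ of Corollary 2.
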